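# The Weight Norm Needed to Fit Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks have been observed to have a much larger ratio of weight norm to margin than standard networks. Xiao et al. (2026) isolated this ratio in their bound on adversarial Rademacher complexity, and conjectured that networks of small norm cannot fit the perturbed training data. We ask for the smallest ratio at which a robust fit exists, and determine it up to constants for ReLU networks of any fixed depth. For $n$ random points on the unit sphere of $\mathbb R^d$, with $d\le n\le\mathrm{poly}(d)$, the answer is $\Theta(\sqrt n)$. This holds for every balanced labeling rule, however simple, and for every attack radius from $d^{-1/2}$ to any constant below the maximal radius $1/\sqrt2$. For a fixed signal distribution accompanied by high-dimensional noise, the answer is $\Theta(\sqrt{nR^*})$, where $R^*>0$ is the adversarial Bayes risk. The main tool is a two-layer network of norm $O(\sqrt n)$ that approximates a memorizing polynomial uniformly on the sphere. Finally, in dimension $O(\log n)$, robust fitting by two-layer networks can cost polynomially more than standard fitting of any labels.

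**Keywords:** Adversarial Robustness, Weight Norm, Robust Margin, Memorization, Rademacher Complexity

## 1. Introduction

Neural networks that classify clean inputs accurately can be fooled by small perturbations (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) responds by fitting a whole ball around each training point. Large networks can do so almost perfectly, but their robust test error remains high.

Xiao et al. (2026) studied this gap through adversarial Rademacher complexity (ARC). Their bound depends on the trained network through the ratio
$$\frac1\gamma\prod_{j=1}^l\|W_j\|_F,$$
where $W_1,\dots,W_l$ are the weight matrices and $\gamma$ is the margin. They denote it by $W_{std}$ for standard training and by $W_{adv}$ for adversarial training. In their experiments $W_{adv}$ exceeds $W_{std}$, even under strong weight decay. They suggest, without proof, that the cause is representational: no network of small norm fits the perturbed data. This raises a question that does not involve any training algorithm:

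> *What is the smallest ratio of weight norm to robust margin at which a network can fit $n$ training points?*

Earlier work on memorization approaches this question from two sides.

**Type 1: Size of Robust Interpolants.** One line of work counts the neurons or parameters of a robust fit (Bubeck et al., 2021; Li et al., 2022; Egosi et al., 2025; Kim et al., 2025). These constructions do not aim at small norm. For example, the $O(1)$-Lipschitz interpolant of Bubeck et al. (2021) uses one neuron per sample and has norm of order $n$.

**Type 2: Norm of Standard Interpolants.** Bubeck et al. (2020) showed that norm $\tilde O(\sqrt n)$ suffices to approximately fit arbitrary labels on well-dispersed points, and that random labels require $\Omega(\sqrt n)$. Their upper bound controls the network only at the training points. Their lower bound does not apply to structured labels.

| | Robust fit | Upper bound on the norm | Lower bound on the norm |
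|---|---|---|---|
| Type 1 | Yes | $O(n)$ | Random labels only |
| Type 2 | No | $\tilde O(\sqrt n)$ | Random labels only |
| Random features, Eq. (2) | Yes | $O(\sqrt{nd})$ | – |
| This paper | Yes, up to the optimal radius | $O(\sqrt n)$ | $\Omega(\sqrt n)$ for every balanced labeling rule |

*Table 1: Weight norm for $n$ random points on the sphere, where $d\le n\le\mathrm{poly}(d)$.*

**Main Result.** Let the inputs be uniform on the unit sphere of $\mathbb R^d$, with $d\le n\le d^A$. Let the labels follow any rule, deterministic or random, that gives each class a constant probability. Fix a depth $l\ge2$ and a constant $\epsilon_0<1/\sqrt2$. Then, with high probability,
$$\inf_f\ \frac{\prod_{j=1}^l\|W_j\|_F}{\text{robust margin of } f\text{ at radius }\epsilon}=\Theta(\sqrt n)\qquad\text{for all }\epsilon\in[d^{-1/2},\epsilon_0],$$
where the infimum is over networks with positive robust margin.

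Thus an attack of vanishing radius makes even half-space labels as expensive as random labels. Increasing the radius almost until balls of opposite labels collide changes the cost only by a constant factor.

Our lower bound holds for arbitrary distributions and has the form $\sqrt{nR^*}$, where $R^*$ is the adversarial Bayes risk. We show that this dependence on $R^*$ is exact in a general signal-plus-noise model. In that model, the optimal values of $W_{adv}$ and $W_{std}$ can differ by a factor of order $\sqrt n$.

## 2. Related Work

**Adversarial Rademacher Complexity.** ARC was introduced by Khim and Loh (2018) and Yin et al. (2019). Bounds for neural networks were given by Awasthi et al. (2020), Mustafa et al. (2022) and Xiao et al. (2024, 2026). These results take the weight norms as given. We study the values that the norms are forced to take.

**Laws of Robustness.** Bubeck et al. (2021) conjectured that interpolating noisy labels smoothly requires about $d$ times more parameters than interpolating them at all. Bubeck and Sellke (2021) proved this for polynomially bounded weights. Kim et al. (2025) showed that the parameter cost of robust memorization grows with the radius. The weight norm behaves differently: for random labels on generic points, robustness increases it by only a constant factor.

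**Memorization with Small Weights.** Our construction starts from two earlier ideas. The polynomial $\sum_iy_i(x_i\cdot x)^p$ was used for memorization by Bubeck et al. (2021). Moving a Gaussian weight along a Hermite-weighted combination of the data is the basis of the harmonic network of Bubeck et al. (2020), who treat the higher-order terms with complex weights; see also Daniely (2020). We instead round the coefficients to random signs and show that these signs are nearly independent. This controls the network at every point of the sphere.

**Adversarial Bayes Risk.** Bhagoji et al. (2019) and Pydi and Jog (2020) characterized the optimal robust error by optimal transport. Gilmer et al. (2018) and Mahloujifar et al. (2019) bounded robust error from below by concentration of measure. Dong et al. (2022) argued that adversarial perturbations act as label noise. Our first lower bound combines these ideas with the random-label argument of Bubeck et al. (2020). Our second uses the subadditivity of rotation sensitivity (Kindler and O'Donnell, 2012).

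## 3. Preliminaries

### 3.1 Weight Norm and Robust Margin

**Function Class.** Let $\rho(t)=\max\{t,0\}$. We consider depth-$l$ networks of arbitrary finite width,
$$f(x)=W_l\rho(W_{l-1}\rho(\cdots\rho(W_1x)\cdots))\in\mathbb R,\qquad \|f\|:=\prod_{j=1}^l\|W_j\|_F,\qquad l\ge2.$$
A network *with bias* is such a network applied to $(x,1)$. The appended coordinate is not attacked.

A two-layer network $\sum_ra_r\rho(w_r\cdot x)$ satisfies $\|f\|\ge\sum_r|a_r|\|w_r\|_2$, with equality after rescaling its neurons. We always assume this rescaling, so the two-layer norm is subadditive. By carrying $(\rho(f),\rho(-f))$ through the additional layers, a two-layer network can be realized at depth $l$ with norm at most $2^{(l-1)/2}\|f\|$. It therefore suffices to prove upper bounds at depth two.

**Robust Margin.** Let $\mathcal B(x)=\{x':\|x'-x\|_2\le\epsilon\}$ and $\tilde f(x,y)=\min_{x'\in\mathcal B(x)}yf(x')$. Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, and let $X$ be the matrix with rows $x_i^\top$.

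**Definition 1 (Robust Fitting Norm).**
$$\mathcal W_l(\mathcal S,\epsilon)=\inf\{\|f\|:\ f\text{ has depth }l,\ \tilde f(x_i,y_i)\ge1\text{ for all }i\}.$$
The same infimum over networks with bias is denoted by $\mathcal W_l^+(\mathcal S,\epsilon)$.

Both quantities are nondecreasing in $\epsilon$, and $\mathcal W_l^+\le\mathcal W_l$. By scaling the last layer, $\mathcal W_l(\mathcal S,\epsilon)$ and $\mathcal W_l(\mathcal S,0)$ are the best possible values of $W_{adv}$ and $W_{std}$ when $\gamma$ is the minimum margin.

**Definition 2 (Adversarial Bayes Risk).** For a distribution $\mathcal D$, let
$$R^*=R^*(\epsilon)=\inf_f\mathbb P_{\mathcal D}\{\tilde f(x,y)\le0\},$$
where $f$ ranges over all continuous functions.

### 3.2 Tools

**Proposition 1 (Golowich et al., 2018, Theorem 1).** For independent uniform signs $\sigma_i$ and depth-$l$ networks of any width,
$$\mathbb E\sup_{\|f\|\le W}\sum_{i=1}^m\sigma_if(x_i)\le\big(\sqrt{2l\log2}+1\big)\,W\Big(\sum_{i=1}^m\|x_i\|_2^2\Big)^{1/2}.$$

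For $l\ge2$, the first factor is at most $2\sqrt l$.

**Proposition 2 (Strassen, 1965).** Let $Q_+,Q_-$ be Borel probability measures on a finite-dimensional normed space. Write $V^s$ for the closed $s$-neighborhood of $V$. If $Q_+(V)\le Q_-(V^s)+b$ for all closed $V$, then some coupling of $Q_+$ and $Q_-$ gives mass at least $1-b$ to pairs at distance at most $s$.

**Hermite Expansions.** Let $H_k$ be the orthonormal Hermite polynomials and $\hat u_k$ the coefficients of $u$. Norms $\|u\|_j$ of functions on $\mathbb R$ refer to the standard Gaussian measure. For standard jointly Gaussian $G,G'$ with correlation $r$,
$$\mathbb E\,u(G)v(G')=\sum_k\hat u_k\hat v_kr^k.\tag{1}$$
The operator $U_ru(t)=\mathbb E\,u(rt+\sqrt{1-r^2}N)$, with $N\sim\mathcal N(0,1)$, multiplies $\hat u_k$ by $r^k$. Hypercontractivity states that $\|U_{1/\sqrt j}\,u\|_{j+1}\le\|u\|_2$ for $j\ge1$ (O'Donnell, 2014, Chapter 11).

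**Random Points.** For $m$ independent uniform points on $\mathbb S^{d-1}$, we have $\mathbb P\{|x_i\cdot x_j|>\mu\}\le2e^{-d\mu^2/2}$ for $i\ne j$. Also, $\|X\|_{op}\le C(1+\sqrt{m/d})$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1).

## 4. Main Challenges in Bounding the Robust Fitting Norm

### 4.1 Model-Independent Adversarial Examples

A natural route to a lower bound is to use a robust generalization bound in reverse: if robust training error is zero and robust test error is large, then the norm must be large. The ARC bound of Xiao et al. (2026) grows with the width, however, so this route gives nothing for wide networks.

We use adversarial examples that are chosen before the network. Only the standard Rademacher complexity is then needed.

**Lemma 1 (Midpoint Attack).** Suppose that $\|x\|_2\le B$ under $\mathcal D$ and that $R^*>0$. There is $r\ge R^*$ such that a sample $(x,y)\sim\mathcal D$ can be generated together with a mark, present with probability $2r$, with the following property. A marked sample carries a point $\bar x\in\mathcal B(x)$ with $\|\bar x\|_2\le B$, and given the mark, $y$ is a uniform sign independent of $\bar x$.

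### 4.2 Large Steps with Nearly Independent Signs

We call unit vectors $x_1,\dots,x_n$ *$(\mu,A)$-incoherent* if $|x_i\cdot x_j|\le\mu$ for $i\ne j$ and $n\le\mu^{-A}$. For such data and large even $p$, the polynomial
$$P(x)=\sum_{i=1}^ny_i(x_i\cdot x)^p$$
is a robust classifier on the sphere. The difficulty is to represent it with small norm.

By (1), for unit $x$ and $g\sim\mathcal N(0,I_d)$,
$$P(x)=\frac1{\hat\rho_p}\,\mathbb E\Big[\rho(g\cdot x)\sum_iy_iH_p(g\cdot x_i)\Big].\tag{2}$$
This representation has norm of order $\sqrt{nd}$, since $\|g\|_2\approx\sqrt d$.

To remove the factor $\sqrt d$, we move the inner weights instead of reweighting the neurons. Write $q=p-1$, and let $\chi:\mathbb R\to[-1,1]$ satisfy $\hat\chi_k=0$ for $k<q$. Given $g$, draw independent signs $\xi_i$ with means $y_i\chi(g\cdot x_i)$, and set
$$w=\tfrac12g+\tfrac{\sqrt3}2g'+g''+\eta\sum_i\xi_ix_i.\tag{3}$$
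Here $g',g''\sim\mathcal N(0,I_d)$ are independent of each other and of $(g,\xi)$.

For a suitable $\chi$, the term of $\mathbb E\rho(w\cdot x)$ that is linear in $\eta$ is nearly proportional to $\eta P(x)$. The resulting norm is $\sqrt d/\eta$, so we need $\eta$ of order $\sqrt{d/n}$. At this step size, the displacement is as long as $g$ itself, and it changes $w\cdot x$ by a constant. The higher-order terms must nevertheless cancel to within a small fraction of $\eta$, at every unit vector $x$. The next lemma provides this cancellation.

**Lemma 2 (Decorrelation).** Let $x_1,\dots,x_n$ be unit vectors with pairwise inner products at most $\mu>0$ in absolute value. For a unit vector $x$, let $a_i=x_i\cdot x$ and $G=(\frac12g+\frac{\sqrt3}2g')\cdot x$. If $|I|=j$ and $j\mu\le1/2$, then every bounded measurable $\psi$ satisfies
$$\Big|\mathbb E\Big[\psi(G)\prod_{i\in I}\xi_i\Big]\Big|\le\|\psi\|_\infty\prod_{i\in I}\Big(j\sqrt{a_i^2+\mu}\Big)^{q}.$$

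**Lemma 3 (Uniform Approximation).** Let $A\ge1$, let $p\ge8A$ be even, and let $\zeta>0$. There are $C,\mu_0>0$, depending only on $A,p,\zeta$, such that the following holds. For $(\mu,A)$-incoherent data with $0<\mu\le\mu_0$ and any labels, some two-layer network $f$ of width at most $Cd\|X\|_{op}^2$ satisfies
$$\sup_{\|x\|_2=1}|f(x)-P(x)|\le\zeta,\qquad\|f\|\le C\sqrt d\,\|X\|_{op}.$$

## 5. Bounds for the Robust Fitting Norm

Complete proofs are in Appendix A.

### 5.1 Upper Bound

**Theorem 1 (Robust Memorization).** For all $A\ge1$ and $\epsilon<1/\sqrt2$, there are $C,\mu_0>0$ with the following property. Let the data be $(\mu,A)$-incoherent with $0<\mu\le\mu_0$, and let the labels be arbitrary. Then some two-layer network without bias, of width at most $Cd\|X\|_{op}^2$ and norm
$$\|f\|\le C\sqrt d\,\|X\|_{op},$$
satisfies:

1. $\tilde f(x_i,y_i)\ge1$ for all $i$;
2. $|f|\le1/10$ on $\mathcal B(x_0)$, for every unit vector $x_0$ with $\max_i|x_0\cdot x_i|\le\mu$.

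If $\frac1nX^\top X\preceq\frac\omega dI_d$, the norm is at most $C\sqrt{\omega n}$. The constant $1/\sqrt2$ is optimal, because any two of the balls intersect once $\epsilon\ge\sqrt{(1+\mu)/2}$.

The proof has three steps:

- We expand $\mathbb E\rho(w\cdot x)$ to order $O(\log(1/\eta))$ in the displacement in (3).
- We subtract the same expectation with uniform signs. By Lemma 2, only the linear term survives, up to a small relative error.
- We sample finitely many neurons, and bound the robust margin of $P$.

### 5.2 Lower Bounds

**Theorem 2 (Arbitrary Distributions).** Suppose that $\|x\|_2\le B$ under $\mathcal D$ and that $R^*>0$. With probability at least $1-2e^{-nR^*/32}$ over $\mathcal S\sim\mathcal D^n$, every depth-$l$ network with bias and
$$\|f\|\le\frac18\sqrt{\frac{nR^*}{l(B^2+1)}}$$
has $\tilde f(x_i,y_i)<1$ on more than $nR^*/4$ samples. In particular, $\mathcal W_l^+(\mathcal S,\epsilon)$ is at least the displayed bound. The same holds when the attack is measured in any other norm.

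The theorem allows a fraction $R^*/4$ of the samples to be ignored. It therefore also covers the fifth-percentile margin used by Xiao et al. (2026), computed under exact attacks, whenever $R^*\ge1/5$.

Combining Theorems 1 and 2 gives the main result.

**Corollary 1 (Spherical Data).** Fix $A\ge1$, $l\ge2$, $\beta\in(0,1/2]$ and $\epsilon_0<1/\sqrt2$. There are $c,C>0$ such that the following holds. Let $x$ be uniform on $\mathbb S^{d-1}$, and let $y$ have any conditional law under which both classes have probability at least $\beta$. If $d\le n\le d^A$, then with probability tending to one as $d\to\infty$,
$$c\sqrt n\le\mathcal W_l^+(\mathcal S,\epsilon)\le\mathcal W_l(\mathcal S,\epsilon)\le C\sqrt n\qquad\text{for all }\epsilon\in[d^{-1/2},\epsilon_0].$$

At a constant radius, the labels may even be chosen after seeing the inputs.

**Theorem 3 (All Labelings).** There is a universal $c>0$ such that the following holds. Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, $d\ge2$. Let $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$. With probability at least $1-6e^{-c\beta^2\epsilon^2n}$, every labeling with at least $\beta n$ points in each class satisfies
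$$\mathcal W_l^+(\mathcal S,\epsilon)\ge c\,\beta\epsilon\sqrt{n/l}.$$

In the setting of Corollary 1, the easiest and the hardest balanced labelings of the sample thus have the same cost at any fixed radius $\epsilon\in(0,1/\sqrt2)$, up to a constant factor.

### 5.3 Signal Plus Noise

Fix any distribution $\mathcal D_0$ of pairs $(u,y)$, with $u$ in the unit ball of $\mathbb R^k$. Let $x=(u,z)$, where $z$ is uniform on $\mathbb S^{d-1}$ and independent of $(u,y)$. The adversary may perturb both parts.

The Bayes risk of this model equals that of $\mathcal D_0$. Indeed, a classifier can ignore $z$, and an adversary can leave $z$ fixed.

**Theorem 4 (Bayes Risk Law).** Fix $A>1$, $l\ge2$ and $\epsilon<1/\sqrt2$. There are $c,C>0$, independent of $\mathcal D_0$, such that the following holds whenever $R^*(\epsilon)>0$. Let $d\to\infty$, $n/d\to\infty$ and $n\le d^A$. Then, with probability tending to one,
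$$c\sqrt{nR^*(\epsilon)}\le\mathcal W_l^+(\mathcal S,\epsilon)\le C\sqrt{nR^*(\epsilon)}.$$
For every fixed $\tau>0$, the upper bound is achieved by a network with robust test error at most $R^*(\epsilon)+\tau$.

### 5.4 Low Dimension

Theorem 1 uses high dimension through the condition $n\le\mu^{-A}$. Constant separation between the points is not enough.

**Theorem 5 (Logarithmic Dimension).** For every $\epsilon\in(0,1/2]$ there is $c>0$ such that, for all large $n$, there are $n$ unit vectors in dimension $O(\epsilon^{-2}\log n)$ with $|x_i\cdot x_j|\le1/4$ for $i\neq j$ and
$$\max_y\mathcal W_2(\mathcal S,0)\le\sqrt n\log^2n,\qquad n^{1/2+c}\le\max_y\mathcal W_2^+(\mathcal S,\epsilon)<\infty.$$

## 6. Comparing Standard and Adversarial Weight Norms

**A Jump at the Critical Radius.** In the model of Section 5.3, suppose that the two classes of $\mathcal D_0$ have supports at distance $2\epsilon_*$, where $0<\epsilon_*<1/\sqrt2$.

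For $\epsilon<\epsilon_*$, the $\epsilon$-neighborhoods of the supports are disjoint compact sets. One fixed network separates them, so $\mathcal W_l^+=\Theta(1)$.

For $\epsilon>\epsilon_*$, take small neighborhoods of a closest pair of support points. Every classifier makes robust errors on all of one of them, so $R^*>0$. Theorem 4 then gives
$$\frac{\mathcal W_l^+(\mathcal S,\epsilon)}{\mathcal W_l^+(\mathcal S,0)}=\Theta(\sqrt n)\qquad\text{for each fixed }\epsilon\in(\epsilon_*,1/\sqrt2).$$
No algorithm or choice of weight decay can avoid this growth while fitting the perturbed sample.

**Weight Norm and the Robust Generalization Gap.** Every robust interpolant has a robust generalization gap of at least $R^*$. The networks of Theorem 4 have a gap of at most $R^*+\tau$, and their value of $W_{adv}^2/n$ is of order $R^*$. Norm and gap thus increase together, in agreement with the correlation reported by Xiao et al. (2026). In this model, the Bayes risk drives both quantities, and the large norm is compatible with nearly optimal robust test error.

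## 7. Conclusion

**Limitation.** Our results concern the best possible network. They do not describe the output of gradient descent, and we do not claim that image datasets have positive $R^*$ at the usual radii. Theorem 1 gives $O(\sqrt n)$ only for nearly isotropic data. Its constant depends on $A$ and $\epsilon$, and we have not optimized the dependence on depth. Theorem 5 is proved only for two layers.

We determined the weight norm needed to fit generic high-dimensional data robustly. A positive adversarial Bayes risk forces the norm to grow as $\sqrt n$ at every width and every fixed depth. Two layers attain this order at every radius below the maximal one. This confirms the representation hypothesis of Xiao et al. (2026) in these settings and gives its exact order.

## Appendix A. Proofs of Technical Results

### A.1 Proof of Lemma 1

Let $P_\pm(V)=\mathbb P\{x\in V,\ y=\pm1\}$. Distances are measured in the attack norm.

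For a nonempty closed set $V$ and $\tau>0$, consider $f(x)=\epsilon+\tau-\mathrm{dist}(x,V)$. It robustly classifies positive samples in $V$ and negative samples outside $V^{2\epsilon+\tau}$. Letting $\tau\to0$ gives
$$R^*\le P_+(V^c)+P_-(V^{2\epsilon}).$$

Complete $P_+$ and $P_-$ to probability measures $Q_+$ and $Q_-$ by adding one atom to each. Place the atoms more than $2\epsilon$ from each other and from the support of $x$. Then
$$Q_+(V)\le1-P_+(V^c)\le Q_-(V^{2\epsilon})+1-R^*.$$
Take the coupling from Proposition 2, and let $\pi$ be its restriction to pairs at distance at most $2\epsilon$. Its mass is some $r\ge R^*$. These pairs avoid the added atoms, so the marginals of $\pi$ are dominated by $P_+$ and $P_-$.

We can therefore sample from $\mathcal D$ as follows. With probability $2r$, mark the sample, draw $(x^+,x^-)\sim\pi/r$ and an independent uniform sign $y$, and output $(x^y,y)$. Otherwise, draw from the normalized remainder of $\mathcal D$. The point $\bar x=(x^++x^-)/2$ has the required properties. ∎

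### A.2 Proof of Lemma 2

Let $G_i=g\cdot x_i$. Conditioning on $(g,g')$ shows that the expectation equals $\pm\mathbb E[\psi(G)\prod_{i\in I}\chi(G_i)]$.

Let $\Gamma$ be the Gram matrix of $(x_i)_{i\in I}$. Its eigenvalues lie in $[1-j\mu,1+j\mu]$, so $\sum_{i\in I}a_i^2\le3/2$. Define
$$b_i=\mathrm{Cov}(G,G_i)=a_i/2,\qquad s_i=\min\{ja_i^2,1/2\},\qquad r_i^2=j\mu+s_i\in(0,1].$$
Omitting the indices with $a_i=0$, we have
$$\sum_{i\in I}\frac{b_i^2}{s_i}\le\frac14\sum_{i\in I}\Big(\frac1j+2a_i^2\Big)\le1.$$
By Cauchy–Schwarz, $bb^\top\preceq\mathrm{diag}(s_i)$. Hence the covariance of $(G_i)_{i\in I}$ given $G$ satisfies
$$\Gamma-bb^\top\succeq\mathrm{diag}(1-r_i^2).$$

We may thus realize the joint law of $G$ and the $G_i$ as
$$G_i=r_iY_i+\sqrt{1-r_i^2}\,N_i,$$
where each $Y_i$ is standard Gaussian, and the $N_i$ are independent standard Gaussians that are independent of $(G,Y)$. Integrating out the $N_i$ and applying Hölder's inequality gives
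$$\Big|\mathbb E\Big[\psi(G)\prod_{i\in I}\chi(G_i)\Big]\Big|=\Big|\mathbb E\Big[\psi(G)\prod_{i\in I}U_{r_i}\chi(Y_i)\Big]\Big|\le\|\psi\|_\infty\prod_{i\in I}\|U_{r_i}\chi\|_j.$$

If $r_i\sqrt j\le1$, hypercontractivity and the vanishing coefficients of $\chi$ give
$$\|U_{r_i}\chi\|_j\le\|U_{r_i\sqrt j}\,\chi\|_2\le(r_i\sqrt j)^q.$$
If $r_i\sqrt j>1$, the same final bound follows from $|\chi|\le1$. Finally, $r_i\sqrt j\le j\sqrt{a_i^2+\mu}$. ∎

### A.3 Proof of Lemma 3

We first bound the interference between data points.

**Lemma 4.** Let $p\ge8A$. Consider at most $\mu^{-A}+1$ unit vectors with pairwise inner products at most $\mu<1$ in absolute value. For a unit vector $x$, let $a_j=x_j\cdot x$. Then, for every index $i$,
$$\sum_{j\ne i}|a_j|^p\le(1-a_i^2+\sqrt\mu)^{p/2}+2^{p/2}\mu^A.$$
In particular, $\sum_j|a_j|^p\le2$ when $\mu$ is small enough in terms of $p$.

*Proof.* Let $k=\lfloor\mu^{-1/2}\rfloor$. By Gershgorin's theorem, any $k+1$ or fewer of the numbers $a_j^2$ sum to at most $1+k\mu$.

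Let $J$ index the $k$ largest values with $j\ne i$, or all of them if there are fewer. Then $\sum_{j\in J}a_j^2\le1-a_i^2+\sqrt\mu$, which gives the first term.

Every remaining $j\ne i$ has $a_j^2\le(1+k\mu)/(k+1)\le2\sqrt\mu$. These indices contribute at most $\mu^{-A}(2\sqrt\mu)^{p/2}\le2^{p/2}\mu^A$.

The last claim follows from $|a_i|^p+(1-a_i^2)^{p/2}\le1$. ∎

We now prove Lemma 3.

**Step 1: Choice of $\chi$.** Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and let $N\sim\mathcal N(0,1)$. Since $\mathbb E\Phi(s+N)=\Phi(s/\sqrt2)$, Gaussian integration by parts gives
$$\hat\Phi_q=\frac{\mathbb E\,\Phi^{(q)}(N)}{\sqrt{q!}}=\frac{2^{-q/2}\varphi^{(q-1)}(0)}{\sqrt{q!}}.$$
This is nonzero because $q$ is odd.

Bounded functions are dense in the orthogonal complement of $H_0,\dots,H_{q-1}$. To see this, truncate a given function, and correct its first $q$ coefficients using fixed bounded functions biorthogonal to $H_0,\dots,H_{q-1}$. We can therefore choose $b>0$ and a function $e$ such that
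$$\chi=b(H_q+e),\qquad|\chi|\le1,\qquad\hat e_k=0\ \text{ for }k<q,\qquad\|e\|_2\le\zeta|\hat\Phi_q|/8.$$
Set $c_*=b\,2^{-q}\hat\Phi_q\neq0$. These choices depend only on $p$ and $\zeta$.

**Step 2: Taylor expansion.** Let $\lambda=\|X\|_{op}\in[1,\sqrt n]$. For a constant $\kappa\le1/4$ to be chosen, set
$$\eta=\kappa/\lambda,\qquad K=2\lceil\log_2(1/\eta)\rceil,\qquad t=3\cdot2^{q/2}\eta K^q.$$
As $\eta\to0$, both $t$ and $t^2/\eta$ tend to zero. Since $\eta\le\kappa$, we can fix $\kappa$, depending only on $p$ and $\zeta$, so that
$$t\le1/4,\qquad2\eta^2+4t^2+8\kappa\eta\le|c_*|\eta\zeta/4.\tag{4}$$
Since $\lambda\le\mu^{-A/2}$, we can then fix $\mu_0$ so that $K\mu\le1/2$ and the last claim of Lemma 4 holds.

Let $w$ be given by (3). Let $w^0$ be the same vector with the $\xi_i$ replaced by uniform signs $\sigma_i$ that are independent of everything else. Define
$$F(x)=\mathbb E\rho(w\cdot x)-\mathbb E\rho(w^0\cdot x).$$

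Fix a unit vector $x$, and let $a_i$ and $G$ be as in Lemma 2. Put
$$\theta_i=\eta a_i,\qquad Z=\sum_i\theta_i\xi_i,\qquad Z_0=\sum_i\theta_i\sigma_i.$$
Note that $\|\theta\|_2\le\eta\lambda=\kappa$. With $\Psi(s)=\mathbb E\rho(s+N)$, integrating out $g''$ gives
$$F(x)=\mathbb E\Psi(G+Z)-\mathbb E\Psi(G+Z_0).$$

We have $\Psi'=\Phi$ and $\Psi^{(k)}=\varphi^{(k-2)}$ for $k\ge2$. Fourier inversion gives $\|\varphi^{(j)}\|_\infty\le\mathbb E|N|^j\le\sqrt{j!}$. Hence $\|\Psi^{(k)}\|_\infty\le\sqrt{k!}$ for all $k\ge1$.

Let $\psi_k=\Psi^{(k)}/k!$ for $1\le k<K$, and let $\psi_K$ be the constant $1/\sqrt{K!}$. Then $\|\psi_k\|_\infty\le1/\sqrt{k!}$. Since $K$ is even, Taylor's theorem gives
$$\Big|\Psi(G+Z)-\Psi(G)-\sum_{k=1}^{K-1}\psi_k(G)Z^k\Big|\le\psi_KZ^K.\tag{5}$$
The same holds with $Z_0$ in place of $Z$.

**Step 3: Expansion in the signs.** Write $\xi_I=\prod_{i\in I}\xi_i$, and define $\sigma_I$ and $\theta_I$ likewise. Because $\xi_i^2=1$,
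$$Z^k=\sum_{|I|\le k}m_{k,I}\,\xi_I,\qquad m_{k,I}=\mathbb E[Z_0^k\sigma_I].$$

For smooth $u$ and $V$ uniform on $[-1,1]$, we have $\mathbb E[\sigma_iu(s+\theta_i\sigma_i)]=\theta_i\,\mathbb E u'(s+\theta_iV)$. Applying this once for each $i\in I$, where $|I|=j$, gives
$$m_{k,I}=\theta_I\,\frac{k!}{(k-j)!}\,\mathbb E\Big(\sum_{i\in I}\theta_iV_i+\sum_{i\notin I}\theta_i\sigma_i\Big)^{k-j},$$
with independent copies $V_i$ of $V$. The odd moments of this sum vanish. Its even moments are at most those of $\mathcal N(0,\kappa^2)$, by term-by-term comparison. Therefore
$$|m_{k,I}|\le|\theta_I|\,\frac{k!}{\sqrt{(k-j)!}}\,\kappa^{k-j}.\tag{6}$$

For $1\le k\le K$ and $0\le j\le k$, define
$$T_{k,j}=\sum_{|I|=j}m_{k,I}\,\mathbb E[\psi_k(G)\xi_I].$$
Then $\mathbb E[\psi_k(G)Z^k]=\sum_jT_{k,j}$ and $\mathbb E[\psi_k(G)Z_0^k]=T_{k,0}$.

By Lemma 4 and $n\mu^{q/2}\le1$,
$$\sum_i|\theta_i|K^q(a_i^2+\mu)^{q/2}\le2^{q/2}\eta K^q\Big(\sum_i|a_i|^p+n\mu^{q/2}\Big)\le t.$$
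For nonnegative numbers $v_i$, we have $\sum_{|I|=j}\prod_{i\in I}v_i\le(\sum_iv_i)^j/j!$. Lemma 2 and (6) therefore yield
$$|T_{k,j}|\le\frac{\sqrt{k!}}{\sqrt{(k-j)!}\;j!}\,\kappa^{k-j}t^j\le\binom kj\kappa^{k-j}t^j.\tag{7}$$

For $j=1$, we use a sharper estimate. By (1), $|\mathbb E[\psi_k(G)\xi_i]|\le\|\psi_k\|_\infty|a_i|^q$. Since $\sum_i|\theta_i||a_i|^q\le2\eta$,
$$|T_{k,1}|\le2\eta k\kappa^{k-1}.\tag{8}$$

**Step 4: Collecting the terms.** The terms $T_{k,0}$ with $k<K$ cancel in $F(x)$. Apart from $T_{1,1}$, three groups remain.

- By (7), the two remainders in (5) have total expectation at most $(\kappa+t)^K+\kappa^K\le2\cdot2^{-K}\le2\eta^2$.
- By (7), the terms with $j\ge2$ contribute at most $\sum_{j\ge2}t^j(1-\kappa)^{-j-1}\le4t^2$.
- By (8), the terms with $j=1$ and $k\ge2$ contribute at most $2\eta((1-\kappa)^{-2}-1)\le8\kappa\eta$.

The leading term is
$$T_{1,1}=\eta\sum_iy_ia_i\,\mathbb E[\Phi(G)\chi(g\cdot x_i)].$$
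By (1), the $i$-th expectation differs from $b\hat\Phi_q(a_i/2)^q$ by at most $b\|e\|_2|a_i/2|^q$. Hence $|T_{1,1}-c_*\eta P(x)|\le|c_*|\eta\zeta/4$. Together with (4), this proves
$$\sup_{\|x\|_2=1}|F(x)-c_*\eta P(x)|\le|c_*|\eta\zeta/2.\tag{9}$$

**Step 5: Finite width.** By (1), $|\mathbb E\xi_i\xi_j|\le\mu^q$ for $i\ne j$. Since $n=\|X\|_F^2\le d\lambda^2$,
$$\mathbb E\Big\|\eta\sum_i\xi_ix_i\Big\|_2^2\le\eta^2(n+n^2\mu^p)\le2\eta^2n\le2d.$$
The Gaussian part of $w$ has covariance $2I_d$, so $\mathbb E\|w\|_2^2\le8d$. The same bound holds for $w^0$.

Take $h$ independent copies $(w_s,w_s^0)$, and let
$$F_h(x)=\frac1h\sum_{s=1}^h\big[\rho(w_s\cdot x)-\rho(w_s^0\cdot x)\big].$$
Symmetrization and contraction, with $x$ as the index, give
$$\mathbb E\sup_{\|x\|_2\le1}|F_h(x)-F(x)|\le8\sqrt{8d/h}.$$
Also, $\mathbb E\|F_h\|\le2\sqrt{8d}$.

Choose $h=\lceil C'd/\eta^2\rceil$, with $C'$ large in terms of $c_*$ and $\zeta$. By Markov's inequality, some realization has uniform error at most $|c_*|\eta\zeta/2$ and norm at most $6\sqrt{8d}$. By (9), the network $f=F_h/(c_*\eta)$ satisfies the lemma. ∎

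### A.4 Proof of Theorem 1

Since $\epsilon^2<1-\epsilon^2$, we can choose an even $p\ge8A$ such that $\epsilon^p\le m/200$, where $m=(1-\epsilon^2)^{p/2}$. Let $F$ be the network of Lemma 3 with $\zeta=m/400$.

Let $x'\in\mathcal B(x_i)$ and $v=x'/\|x'\|_2$. The distance from $x_i$ to the line spanned by $v$ is at most $\epsilon$, so $(x_i\cdot v)^2\ge1-\epsilon^2$. For small enough $\mu_0$, Lemma 4 gives
$$\sum_{j\ne i}|x_j\cdot v|^p\le\epsilon^p+m/400.$$
Hence $y_iF(v)\ge m-m/100$. By positive homogeneity,
$$y_iF(x')\ge0.99(1-\epsilon)m\ge m/4.$$

For $x'\in\mathcal B(x_0)$, apply Lemma 4 to $x_0,x_1,\dots,x_n$ with $i=0$. This gives $|F(v)|\le m/100$, and so $|F(x')|\le m/50$.

The network $f=4F/m$ has both properties. ∎

### A.5 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $W$ be the stated norm bound, and let $[t]$ denote $t$ clipped to $[-1,1]$. Generate the samples as in Lemma 1. Let $J$ be the set of marked samples and $m=|J|$. By Chernoff's bound, $m\ge nR^*$ with probability at least $1-e^{-nR^*/4}$.

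Condition on such a set $J$ and on the points $\bar x_i$. The labels $(y_i)_{i\in J}$ are then independent uniform signs. Define
$$Y=\sup_{\|f\|\le W}\sum_{i\in J}y_i[f(\bar x_i)].$$
Contraction and Proposition 1 give
$$\mathbb EY\le2W\sqrt{l(B^2+1)m}\le m/4.$$
By McDiarmid's inequality, $Y<m/2$ with probability at least $1-e^{-m/32}$.

Suppose that a network with $\|f\|\le W$ has robust margin below one on at most $nR^*/4\le m/4$ samples. Since $\bar x_i\in\mathcal B(x_i)$, it gives $Y\ge m-2(m/4)=m/2$, a contradiction. ∎

*Proof of Corollary 1.* With probability tending to one, the inputs are $(d^{-1/3},3A)$-incoherent and $\|X\|_{op}\le C\sqrt{n/d}$. Theorem 1 at radius $\epsilon_0$ gives the upper bound.

For the lower bound, by Theorem 2 and monotonicity in $\epsilon$, it suffices to show that $R^*\ge\beta/4$ at $\epsilon=d^{-1/2}$. Let a continuous $f$ have robust error $R\le\beta/2$, and define the open subsets of the sphere
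$$V_\pm=\{x\in\mathbb S^{d-1}:\tilde f(x,\pm1)>0\}.$$
They are at distance at least $2\epsilon$, and the complement of their union has measure at most $R$. Also, $\mathbb P(V_\pm)\ge\mathbb P\{y=\pm1\}-R$, so $\mathbb P(V_+)\mathbb P(V_-)\ge\beta/8$.

The function $u(x)=\min\{1,\mathrm{dist}(x,V_+)/(2\epsilon)\}$ is $1/(2\epsilon)$-Lipschitz. It equals $0$ on $V_+$ and $1$ on $V_-$. The Poincaré inequality on the sphere gives
$$\frac\beta8\le\mathrm{Var}(u)\le\frac{\mathbb E\|\nabla u\|_2^2}{d-1}\le\frac R{4\epsilon^2(d-1)}\le\frac R2.$$
Thus $R\ge\beta/4$. ∎

### A.6 Proof of Theorem 3

Let $k=\lceil\pi/\epsilon\rceil\le5/\epsilon$. For independent uniform points $x,z$, divide the shortest geodesic from $x$ to $z$ into $k$ equal arcs. Let $x'$ be the end of the first arc, so that $x'\in\mathcal B(x)$.

By rotation invariance, the endpoints of every arc have the same joint law as $(x,x')$. The triangle inequality gives, for every bounded measurable $F$,
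$$\mathbb E|F(x)-F(x')|\ge\frac1k\,\mathbb E|F(x)-F(z)|.\tag{10}$$

Attach such a point $x_i'$ independently to each $x_i$. Let $W=c\beta\epsilon\sqrt{n/l}$. For $\|f\|\le W$, let $F=[f]$, and consider the three function classes
$$\rho(F(x)),\qquad\rho(-F(x)),\qquad|F(x)-F(x')|.$$
Their values lie in $[0,2]$. By contraction and Proposition 1, their Rademacher complexities are at most $6W\sqrt{l/n}=6c\beta\epsilon$.

For a small enough universal $c$, symmetrization and McDiarmid's inequality show that, with probability at least $1-6e^{-c\beta^2\epsilon^2n}$, all empirical means in these classes are within $\beta/(4k)$ of their expectations. This event does not involve the labels.

On this event, suppose that some $f$ with $\|f\|\le W$ fits a labeling as in the theorem with robust margin one. The empirical means of $\rho(F)$ and $\rho(-F)$ are the class proportions. Hence one of their expectations is at least $\beta/2$, and the other is at least $1/4$.

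For $a,b\in[-1,1]$, we have $|a-b|\ge2\rho(a)\rho(-b)+2\rho(-a)\rho(b)$. It follows that $\mathbb E|F(x)-F(z)|\ge\beta/2$. By (10),
$$\mathbb E|F(x)-F(x')|\ge\frac\beta{2k}.$$
But $F(x_i)=F(x_i')=y_i$ for all $i$, so the corresponding empirical mean is zero. This is a contradiction. ∎

### A.7 Proof of Theorem 4

The lower bound is Theorem 2 with $B^2=2$. For the upper bound, we may assume $\tau\le R^*$.

Choose a continuous function of $u$ with robust error less than $R^*+\tau/2$ under $\mathcal D_0$. Multiply it by a large constant and clip it to $[-1,1]$. Its robust margin is then below one with probability less than $R^*+\tau/2$.

By universal approximation, some two-layer network $f_0$ with bias is within $1/2$ of this function on the ball of radius $2$ in $\mathbb R^k$. Thus $|f_0|\le2$ on that ball, and
$$\mathbb P\{\tilde f_0(u,y)<1/2\}\le R^*+\tau/2.$$
The network $f_0$ does not depend on $n$ or $d$.

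Let $J=\{i:\tilde f_0(u_i,y_i)<1/2\}$ and $\mu=d^{-1/3}$. The set $J$ is independent of the $z_i$. Hence, with probability tending to one:

- $|J|\le2nR^*$;
- $|z_i\cdot z_j|\le\mu$ for all $i\ne j$;
- the matrix with rows $(z_i)_{i\in J}$ has operator norm at most $C(1+\sqrt{|J|/d})$.

Apply Theorem 1, with exponent $3A$, to $(z_i,y_i)_{i\in J}$. This gives a network $f_1$ with $\|f_1\|\le C(\sqrt d+\sqrt{nR^*})$. If $J$ is empty, take $f_1=0$. Set
$$f(u,z)=5\big(f_0(u)+3f_1(z)\big).$$

An attack moves each of $u$ and $z$ by at most $\epsilon$. For $i\in J$, property 1 gives robust margin at least $5(-2+3)\ge1$. For $i\notin J$, property 2 gives robust margin at least $5(1/2-3/10)=1$.

Since $\|f_0\|$ is fixed and $d=o(n)$, we eventually have $\|f\|\le C'\sqrt{nR^*}$, with $C'$ independent of $\mathcal D_0$.

Finally, property 2 also applies to a fresh sample. It is classified robustly unless $\tilde f_0(u,y)<1/2$ or $|z\cdot z_i|>\mu$ for some $i\in J$. The robust test error is therefore at most $R^*+\tau/2+2ne^{-d^{1/3}/2}$, which is eventually below $R^*+\tau$. ∎

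### A.8 Proof of Theorem 5

Constants in this proof may depend on $\epsilon$. Let $d=\lceil100\epsilon^{-2}\log n\rceil$, and draw the $x_i$ independently and uniformly from the cube $Q=\{\pm d^{-1/2}\}^d$.

By Hoeffding's inequality, $|x_i\cdot x_j|\le1/4$ for all $i\ne j$ with probability tending to one. The balls $\mathcal B(x_i)$ are then disjoint, so $\mathcal W_2^+(\mathcal S,\epsilon)$ is finite for all labels by universal approximation.

**Standard fitting.** Take an even $p=O(\log n)$ with $n4^{-p}\le1/2$. Then $y_iP(x_i)\ge1/2$ for all $i$. By (1) and Cauchy–Schwarz, the representation (2) has total weight
$$\frac1{|\hat\rho_p|}\,\mathbb E\Big[\|g\|_2\Big|\sum_iy_iH_p(g\cdot x_i)\Big|\Big]\le\frac{\sqrt{2nd}}{|\hat\rho_p|}.$$
Here $|\hat\rho_p|=(p-3)!!/\sqrt{2\pi\,p!}$, which is of order $p^{-5/4}$. Sampling enough neurons and rescaling gives $\mathcal W_2(\mathcal S,0)=O(\sqrt n\log^{7/4}n)$ for all labels.

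**Smoothing.** Let $T$ be the operator that averages a function on $Q$ over independent coordinate flips, each of probability $s=\epsilon^2/8$. By Chernoff's bound, the flips move a point by more than $\epsilon$ with probability at most $e^{-sd/3}\le n^{-2}$. The operator $T$ multiplies Walsh coefficients of degree $j$ by $(1-2s)^j$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k=\lfloor c_1\log n\rfloor$. Choose $c_1>0$ so small that this space has dimension at most $(ed/k)^k\le\sqrt n$. There is $c_2\in(0,1/4]$ with $(1-2s)^{2(k+1)}\le n^{-c_2}$.

For a unit vector $w\in\mathbb R^{d+1}$, let
$$D_w=(I-\Pi)T\rho_w,\qquad\rho_w(x)=\rho(w\cdot(x,1)).$$
On $Q$, we have $|\rho_w|\le\sqrt2$ and $\|\Pi u\|_\infty\le n^{1/4}(\mathbb Eu^2)^{1/2}$. Therefore
$$\mathbb ED_w^2\le2n^{-c_2},\qquad\|D_w\|_\infty\le3n^{1/4},\qquad\|D_w-D_{w'}\|_\infty\le3n^{1/4}\|w-w'\|_2.$$

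Let $\mathcal C$ be an $n^{-2}$-net of the unit sphere, with $\log|\mathcal C|=O(\log^2n)$. For each $w\in\mathcal C$, Chernoff's bound gives
$$\sum_iD_w(x_i)^2\le4n^{1-c_2}\tag{11}$$
except with probability $e^{-\Omega(n^{1/4})}$. Fix a sample that has the stated inner products and satisfies (11) for all $w\in\mathcal C$.

**Robust fitting.** Suppose that every labeling has a two-layer fit with robust margin one and norm at most $W\le n$. Such a fit has $|f|\le\sqrt2\,n$ on $Q$. Hence $y_iTf(x_i)\ge1/2$ for large $n$.

Let $L\subset\mathbb R^n$ be the subspace orthogonal to the evaluation vectors of all polynomials of degree at most $k$. Then $\dim L\ge n-\sqrt n$. Let $v$ be a standard Gaussian vector in $L$, and take $y_i=\mathrm{sign}(v_i)$, breaking ties arbitrarily. The corresponding network satisfies
$$\frac12\|v\|_1\le\sum_iv_i\,Tf(x_i)=\sum_iv_i\,(I-\Pi)Tf(x_i)\le W\sup_{\|w\|_2=1}\Big|\sum_iv_iD_w(x_i)\Big|.$$

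The variances of the $v_i$ are at most one and sum to $\dim L$. Thus $\mathbb E\|v\|_1\ge\sqrt{2/\pi}\,\dim L\ge n/2$.

By (11) and the Gaussian maximal inequality, the expected supremum over $\mathcal C$ is $O(n^{(1-c_2)/2}\log n)$. Passing from $\mathcal C$ to the sphere adds $o(1)$. Taking expectations gives
$$W=\Omega\big(n^{(1+c_2)/2}/\log n\big),$$
which proves the theorem with $c=c_2/4$. ∎
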